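\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Learning totally positive distributions in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
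We study the estimation of a distribution on $p$ variables that is known only to be totally positive, meaning that it satisfies the FKG lattice condition. This constraint has attracted attention in statistics as an alternative to sparsity. Rates of estimation are known for Gaussians and in two dimensions. For general distributions in high dimensions, it has not been known whether the constraint allows one to learn from fewer than exponentially many samples.

We show that $p^{O(\log\log p)}$ samples suffice to learn any totally positive distribution on $\{0,1\}^p$ or $[0,1]^p$ to any fixed Wasserstein error per coordinate. In the binary case the same holds for relative entropy per coordinate. No graph, smoothness, bound on the interactions, or decay of correlations is assumed. We also show that maximum likelihood needs $e^{\Omega(p)}$ samples for this task, and that every estimator needs $e^{\Omega(p^{2/5})}$ samples if the error is measured in total variation. The upper bound comes from a structural property, proved by a greedy conditioning argument resembling the one that Bresler introduced for Ising models: a totally positive distribution can be generated from fair coins so that the average coordinate has total influence $O(\log p)$.
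\end{abstract}

\section{Introduction}

A probability mass function or density $P$ is \emph{totally positive} (MTP$_2$, or log-supermodular) if
\begin{equation}\label{e:mtp}
P(x\wedge y)\,P(x\vee y)\ \geq\ P(x)\,P(y)\qquad\text{for all }x,y,
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. This is the hypothesis of the FKG inequality \cite{FKG}, and it is a standard notion of positive dependence in statistics \cite{KR,Fallat}. It is satisfied by ferromagnetic Ising models with arbitrary external fields, by random-cluster models with $q\geq1$, and by all of their marginals. In particular it allows any number of hidden variables.

The simplest statistical question about this class is how many samples are needed to estimate one of its members. There are two obstacles. First, the class is very large. On $\{0,1\}^p$ it has nonempty interior in the probability simplex, and so it has as many parameters as the class of all distributions. Second, it contains models at low temperature and at criticality. In such models one variable can affect all the others, and arguments based on decay of correlations are unavailable.

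Bresler \cite{Bresler} overcame the second obstacle for a different problem, that of finding the graph of a bounded-degree Ising model. His argument has two parts. Dependence is detected by a \emph{conditional influence} between two variables. One then conditions greedily on influential variables, whether or not they are neighbors, and a bounded potential limits how much influence can be encountered along the way.

In this paper we use two similar steps where there is no graph to find. Under total positivity, Bresler's conditional influence is exactly the sensitivity of one output of a sequential sampler to one of its random seeds. A potential argument then produces a sampler of low sensitivity. Such a sampler has a short approximate description, and this removes the first obstacle as well.

\subsection{Complexity of estimation under total positivity}

With no assumption on the distribution, estimation to a small constant Wasserstein error per coordinate takes $e^{\Omega(p)}$ samples. The reason is that the cube contains exponentially many points at mutual distance $\Omega(p)$, and the distribution may weight them arbitrarily.

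Several results suggest that total positivity should do much better. For Gaussians, the constrained maximum likelihood estimator exists with only two samples \cite{SH,LUZ19}. Soloff, Guntuboyina and Jordan \cite{SGJ} proved that it is consistent in symmetrized relative entropy per coordinate once $n\gg\log p$, with no sparsity assumption. Their theorem is the closest precedent for ours. It concerns a family with $O(p^2)$ parameters, and the analysis works with the precision matrix.

Much less is known for nonparametric families. Lauritzen, Uhler and Zwiernik \cite{LUZ21} showed that the maximum likelihood estimator over all binary totally positive distributions can have full support with as few as $p$ samples. Robeva, Sturmfels, Tran and Uhler \cite{RSTU} studied the existence and computation of the estimator for densities that are also log-concave. These results do not bound the number of samples needed for a given error. H\"utter, Mao, Rigollet and Robeva \cite{HMRR} obtained nearly optimal rates in Hellinger distance, for $p=2$. Ferromagnetic models with hidden variables can be learned by greedy methods \cite{BKM,Goel}, provided that the interactions are bounded and each observed variable has a small Markov blanket. To our knowledge, no bound below $e^{\Omega(p)}$ was known for the whole class in any of the distances considered here.

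\subsection{Results}

We begin with the structural property. The total influence of a Boolean function is the expected number of input bits whose flip changes its value.

\begin{proposition}[Structural property -- informal]
Every totally positive distribution on $\{0,1\}^p$ is, up to negligible error, the law of $(F_1(Z),\dots,F_p(Z))$, where $Z$ consists of $O(p\log p)$ fair coins and the functions $F_u$ have average total influence $O(\log p)$.
\end{proposition}

The precise version is Proposition~\ref{p:struct}. For the learning result we measure error by the Wasserstein distance per coordinate, written $W$. Thus $W(P,Q)\leq\eps$ means that samples from $P$ and $Q$ can be coupled so as to differ, on average, in at most an $\eps$ fraction of the coordinates.

\begin{theorem}[Sample complexity -- informal]
Every totally positive distribution on $\{0,1\}^p$ or $[0,1]^p$ can be learned to error $\eps$ in $W$ from
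\[
\min\Big\{\,p^{\,C(\eps)\log\log p},\ \ \exp\big(C\eps^{-1}\log^2(p/\eps)\big)\Big\}
\]
samples.
\end{theorem}

The full statement, Theorem~\ref{t:main}, also allows the model to be misspecified. Corollary~\ref{c:kl} gives the corresponding guarantee for relative entropy.

Three negative results show what cannot be improved (Theorems~\ref{t:lower} and~\ref{t:mle}). Every estimator needs $\exp(c\,\eps^{-1/2})$ samples. Hence for $p^{-2}\leq\eps\leq1/\log p$ the sample complexity is $\exp(\eps^{-\Theta(1)})$, whatever the dimension. In total variation every estimator needs $\exp(c\,p^{2/5})$ samples, so the theorem does not extend to that distance. Finally, and unlike in the Gaussian case, maximum likelihood fails with fewer than $e^{p/20}$ samples, even when the true distribution is uniform.

Our results concern the number of samples. The estimator searches a large finite family and is not computationally efficient. The upper and lower bounds also do not match exactly, as discussed in Section~\ref{s:disc}.

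Section~\ref{s:prelim} defines the problem and states the lower bounds. Section~\ref{s:infl} relates conditional influence to sampling. The estimator is given in Section~\ref{s:alg} and analyzed in Section~\ref{s:correct}. The structural property is proved in Section~\ref{s:struct}, an approximation lemma in Section~\ref{s:tech}, and the lower bounds in Section~\ref{s:lower}.

\subsection{Other related work}

The principle that conditioning on a few variables weakens correlations also appears as the pinning lemma \cite{Montanari}, as correlation rounding \cite{RT}, and in decompositions based on stochastic localization \cite{Eldan,EAM}. Those results describe the measure that remains after conditioning. If a constant fraction of the variables is conditioned on, there are exponentially many such measures, which is too many to learn. We instead add up the influence encountered over the entire conditioning process.

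Graham and Grimmett \cite{GG} used the sequential encoding of a monotone measure by independent seeds, and its relation to conditional influence, to prove lower bounds on influences. Duminil-Copin, Raoufi and Tassion \cite{DRT} used such an encoding for a decision tree inequality. We need an \emph{upper} bound, and obtain it by choosing the order of the variables. The passage from uniform seeds to their binary digits follows \cite{BKKKL}. Approximation by low-degree polynomials is a classical tool for learning under product measures \cite{LMN}, and has recently been extended to graphical models at high temperature \cite{CGMV,FYYZ}. Our selection step is the minimum distance method of Yatracos \cite{Yatracos}. The family in Theorem~\ref{t:lower} adapts the middle-layer constructions used for submodular functions in \cite{FKV,FV}.

There is also recent work on computational questions for related models, including approximate counting of independent sets in bipartite graphs \cite{LY} and the hardness of learning to sample from Ising models \cite{RV}.

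\section{Preliminaries}\label{s:prelim}

\subsection{Totally positive distributions}

Let $\MM_p$ be the set of probability mass functions on $\{0,1\}^p$ that satisfy \eqref{e:mtp}. Zeros are allowed, so $\MM_p$ is compact. Throughout, $p\geq3$ and logarithms are natural unless a base is shown. We use the following standard facts \cite{KR}. Products of nonnegative functions that satisfy \eqref{e:mtp} also satisfy it. Summing or integrating out a coordinate preserves it. A positive function $e^f$ on the cube satisfies it if and only if
\begin{equation}\label{e:face}
f(x+e_i+e_j)-f(x+e_i)-f(x+e_j)+f(x)\geq0
\end{equation}
on every two-dimensional face.

\begin{lemma}[Monotone conditionals]\label{l:mono}
The strictly positive distributions are dense in $\MM_p$. If $P\in\MM_p$ is strictly positive and $X\sim P$, then $\P(X_i=1\mid X_S=x_S)$ is nondecreasing in $x_S$ for every $S\subset[p]$ and $i\notin S$.
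\end{lemma}

\begin{proof}
Flip each coordinate independently with probability $\gamma<1/2$. The flipping kernel satisfies \eqref{e:mtp} as a function of its input and output, so the resulting law is in $\MM_p$. It is strictly positive and tends to $P$ as $\gamma\to0$. For the second claim let $x_S\leq y_S$, and apply \eqref{e:mtp} to the marginal on $S\cup\{i\}$ at the points $(x_S,1)$ and $(y_S,0)$.
\end{proof}

\subsection{Distribution learning}

For distributions $P,Q$ on $\{0,1\}^p$ or $[0,1]^p$, define
\[
W(P,Q)=\min\ \frac1p\,\E\|X-Y\|_1,
\]
where the minimum is over couplings of $X\sim P$ and $Y\sim Q$. This is a metric, and $W\leq\TV$. By Kantorovich duality, $W(P,Q)$ is the maximum of $\E_P\varphi-\E_Q\varphi$ over \emph{test functions}, by which we mean functions $\varphi$ with values in $[0,1]$ that satisfy $|\varphi(x)-\varphi(y)|\leq\|x-y\|_1/p$.

An estimator maps $n$ independent samples $X^{(1)},\dots,X^{(n)}$ from $P$ to a distribution $\widehat P$. Closeness in $W$ controls entropy, as the next lemma records; estimates of this kind are well known (see, e.g., \cite{PW}). Write $H$ for entropy and $h$ for the binary entropy function. Write $Q^{\eps}$ for the law of a sample from $Q$ after each bit is flipped independently with probability $\eps$.

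\begin{lemma}\label{l:entropy}
Let $P,Q$ be distributions on $\{0,1\}^p$ with $W(P,Q)\leq\eps$, where $0<\eps\leq1/2$. Then
\[
|H(P)-H(Q)|\leq p\,h(\eps)\qquad\text{and}\qquad \KL(P\,\|\,Q^{\eps})\leq2p\,h(\eps).
\]
\end{lemma}

\begin{proof}
Let $(X,Y)$ be an optimal coupling. Subadditivity and concavity of entropy give $H(X\oplus Y)\leq p\,h(\eps)$, and the first claim follows. With $N=\|X-Y\|_1$ we have $Q^\eps(X)\geq Q(Y)\,\eps^N(1-\eps)^{p-N}$. Since $\E N\leq\eps p$ and $\eps\leq1/2$,
\[
-\E\log Q^\eps(X)\leq H(Q)+p\,h(\eps)\leq H(P)+2p\,h(\eps).\qedhere
\]
\end{proof}

We state the lower bounds here and prove them in Section~\ref{s:lower}.

\begin{theorem}\label{t:lower}
There are numerical constants $c,\eps_0,p_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $\eps\leq\eps_0$ and $p\geq\eps^{-1/2}$. If an estimator achieves $W(\widehat P,P)\leq\eps$ with probability at least $2/3$ for every $P\in\MM_p$, then $n\geq\exp(c\,\eps^{-1/2})$.
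\item[(b)] Let $p\geq p_0$. If an estimator achieves $\TV(\widehat P,P)\leq1/4$ with probability at least $2/3$ for every $P\in\MM_p$, then $n\geq\exp(c\,p^{2/5})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:mle}
Let $p\geq600$ and $1\leq n\leq e^{p/20}$, and let $P$ be uniform on $\{0,1\}^p$. With probability at least $1-e^{-p/40}$, every maximizer $\widehat P$ of the likelihood over $\MM_p$ has $W(\widehat P,P)>10^{-3}$.
\end{theorem}

\section{Measuring the influence of a seed}\label{s:infl}

Let $P\in\MM_p$ be strictly positive and let $X\sim P$. For $S\subset[p]$ and $i,u\notin S$, put
\begin{align*}
q_i(x_S)&=\P(X_i=1\mid X_S=x_S),\\
\nu_{u|i;x_S}&=\P(X_u=1\mid X_i=1,X_S=x_S)-\P(X_u=1\mid X_i=0,X_S=x_S).
\end{align*}
We allow $u=i$, in which case $\nu_{i|i;x_S}=1$. The quantity $\nu_{u|i;x_S}$ is the conditional influence of \cite{Bresler}. The algorithm in that paper uses the weighted average
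\[
\nu^{\mathrm{avg}}_{u|i;S}=\E\Big[\,2q_i(X_S)\big(1-q_i(X_S)\big)\,|\nu_{u|i;X_S}|\,\Big].
\]

Fix an order of the variables and relabel them $1,\dots,p$ in this order. The \emph{sequential sampler} takes independent seeds $U_1,\dots,U_p$, uniform on $[0,1]$, and sets
\begin{equation}\label{e:sampler}
X_k=\ind\{U_k<q_k(X_{<k})\},\qquad k=1,\dots,p.
\end{equation}
Its output has law $P$. For $a\in\{0,1\}$, let $X^{k,a}$ be the output obtained from the same seeds when the $k$th variable is forced to equal $a$.

\begin{lemma}\label{l:seed}
We have $X^{k,0}\leq X^{k,1}$ coordinatewise, and for every $u\geq k$,
\[
\P\big(X_u^{k,0}\neq X_u^{k,1}\,\big|\,U_1,\dots,U_k\big)=\nu_{u|k;X_{<k}}.
\]
\end{lemma}

\begin{proof}
The two runs agree before step $k$ and are ordered at step $k$. Suppose that they are ordered before a step $j>k$. By Lemma~\ref{l:mono} their thresholds at step $j$ are ordered, and hence so are their $j$th outputs. This proves the first claim. The probability in the second claim is therefore the conditional expectation of $X_u^{k,1}-X_u^{k,0}$. Given $U_1,\dots,U_k$, the law of $X^{k,a}$ is that of $P$ conditioned on the first $k-1$ coordinates being $X_{<k}$ and the $k$th being $a$. The difference of the two means is $\nu_{u|k;X_{<k}}$.
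\end{proof}

\begin{remark}
Replacing $U_k$ by an independent copy changes $X_k$ with conditional probability $2q_k(1-q_k)$. It therefore changes $X_u$ with probability exactly $\nu^{\mathrm{avg}}_{u|k;[k-1]}$. Total positivity is essential here. If $X_3$ is the parity of two fair coins $X_1$ and $X_2$, then $X_1$ has zero conditional influence on $X_3$, although a change in $X_1$ always changes $X_3$.
\end{remark}

We will need the influence of a variable on all of the remaining ones together. Let $M=\sum_uX_u$ and define
\begin{equation}\label{e:Delta}
\Delta_i(x_S)=\sum_{u\notin S}\nu_{u|i;x_S}=\E[M\mid X_i=1,X_S=x_S]-\E[M\mid X_i=0,X_S=x_S].
\end{equation}

\section{Algorithm}\label{s:alg}

The estimator chooses among generators in which each output bit is the sign of a sparse polynomial in fair coins. For $A\subseteq[m]$ and $z\in\{0,1\}^m$, let $\chi_A(z)=(-1)^{\sum_{j\in A}z_j}$. Given $\eps\in(0,1/2]$, set
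\begin{gather*}
\eta=\frac{\eps}{14},\qquad L=4\log p+11,\qquad K=\frac L\eta,\qquad m=p\,\Big\lceil\log_2\frac{4p}{\eta}\Big\rceil,\\
s=\min\Big\{(m+1)^{\lceil K\rceil},\ \big\lceil e^{C_\eta K\log K}\big\rceil\Big\},\qquad \Gamma=\big\lceil\sqrt{s/\eta}\,\big\rceil,
\end{gather*}
where $C_\eta$ is the constant of Lemma~\ref{l:KKLMS} and depends only on $\eta$.

Call a polynomial \emph{admissible} if it is a linear combination of at most $s$ characters $\chi_A$ whose coefficients are multiples of $1/\Gamma$ in $[-1,1]$. Let $\CC$ be the set of laws of the vectors
\[
\big(\ind\{\psi_1(Z)>0\},\dots,\ind\{\psi_p(Z)>0\}\big),
\]
where $Z$ is uniform on $\{0,1\}^m$ and $\psi_1,\dots,\psi_p$ are admissible. There are at most $(2^m(2\Gamma+1))^s$ admissible polynomials, so
\begin{equation}\label{e:count}
\log|\CC|\leq ps\big(m+\log(2\Gamma+1)\big).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{.88\textwidth}
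\textbf{Algorithm 1} \ \textsc{LearnPositive}$(X^{(1)},\dots,X^{(n)},\eps)$
\begin{enumerate}
\item For each pair $Q,Q'\in\CC$, choose a test function $\varphi$ with $\E_Q\varphi-\E_{Q'}\varphi=W(Q,Q')$. Let $\Phi$ be the set of chosen functions.
\item For each $Q\in\CC$, compute
$\ \mathrm{err}(Q)=\max_{\varphi\in\Phi}\big|\E_Q\varphi-\frac1n\sum_{t=1}^n\varphi(X^{(t)})\big|$.
\item Output a minimizer $\widehat P$ of $\mathrm{err}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{t:main}
Let $P$ be any distribution on $\{0,1\}^p$, let $\zeta\in(0,1)$, and suppose that
\[
n\geq\eta^{-2}\Big(ps\big(m+\log(2\Gamma+1)\big)+\log\frac2\zeta\Big).
\]
Then with probability at least $1-\zeta$ the output of \textsc{LearnPositive} satisfies
\[
W(\widehat P,P)\leq3\min_{P'\in\MM_p}W(P',P)+\eps .
\]
The required number of samples is at most
\[
\min\Big\{\,p^{\,C(\eps)\log\log p},\ \ \exp\big(C\eps^{-1}\log^2(p/\eps)\big)\Big\}\cdot\log\frac2\zeta,
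\]
where $C$ is a numerical constant and $C(\eps)$ depends only on $\eps$.
\end{theorem}

\begin{corollary}[Relative entropy]\label{c:kl}
If $P\in\MM_p$, then with the same number of samples and the same probability,
$\frac1p\KL(P\,\|\,\widehat P^{\,\eps})\leq2h(\eps)$.
\end{corollary}

\begin{corollary}[Densities]\label{c:dens}
Let $R=\lceil1/\eps\rceil$. Every density on $[0,1]^p$ that satisfies \eqref{e:mtp} can be learned to error $2\eps$ in $W$, with probability $1-\zeta$, from the number of samples that Theorem~\ref{t:main} requires in dimension $pR$.
\end{corollary}

\section{Algorithm correctness}\label{s:correct}

Subsection~\ref{ss:greedy} constructs a good order for the sequential sampler. The order depends on the unknown distribution and is used only in the analysis. Subsection~\ref{ss:key} states the structural result that this order yields and deduces Theorem~\ref{t:main}.

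\subsection{Greedy conditioning and the potential argument}\label{ss:greedy}

Let $P\in\MM_p$ be strictly positive. The potential in \cite{Bresler} is the conditional entropy of one variable. We need to control all of the variables at once, and so we use
\[
V(S)=\E\,\Var(M\mid X_S).
\]
By \eqref{e:Delta} and the law of total variance, adding a variable $i$ to $S$ decreases the potential by
\begin{equation}\label{e:drop}
V(S)-V(S\cup\{i\})=\E\big[q_i(1-q_i)\Delta_i^2\big],
\end{equation}
where $q_i$ and $\Delta_i$ are evaluated at $X_S$. As long as the potential is large, some variable decreases it substantially.

\begin{lemma}\label{l:gain}
For every $S\neq[p]$ there is $i\notin S$ with $V(S)-V(S\cup\{i\})\geq4V(S)^2/p^2$.
\end{lemma}

\begin{proof}
Expanding the variance gives
\[
V(S)=\sum_{i\notin S}\E\,\Cov(M,X_i\mid X_S)=\sum_{i\notin S}\E\big[q_i(1-q_i)\Delta_i\big].
\]
Choose $i$ whose term is at least $V(S)/p$. By Cauchy--Schwarz and $q_i(1-q_i)\leq1/4$, the square of this term is at most $\frac14\E[q_i(1-q_i)\Delta_i^2]$. Now apply \eqref{e:drop}.
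\end{proof}

Start from the empty set and repeatedly add a variable that decreases $V$ the most. Relabel the variables $1,\dots,p$ in this \emph{greedy order}, and write $V_k=V([k])$ and $d_k=V_{k-1}-V_k$.

\begin{lemma}\label{l:sum}
In the greedy order, $\sum_{k=1}^p\sqrt{d_k}\leq\frac p2(\log p+3)$.
\end{lemma}

\begin{proof}
We have $V_0\leq p^2/4$ and $V_p=0$. Let $k_0\geq0$ be the first index with $V_{k_0}\leq p$. For $1\leq k<k_0$, Lemma~\ref{l:gain} gives $\sqrt{d_k}\geq2V_{k-1}/p$, and hence
\[
\sqrt{d_k}=\frac{d_k}{\sqrt{d_k}}\leq\frac p2\cdot\frac{V_{k-1}-V_k}{V_{k-1}}\leq\frac p2\log\frac{V_{k-1}}{V_k}.
\]
These terms telescope, and $V_k>p$ in this range, so they sum to at most $\frac p2\log p$. If $k_0\geq1$, the term $k=k_0$ is at most $\sqrt{V_0}\leq p/2$. By Cauchy--Schwarz, the terms with $k>k_0$ sum to at most $\sqrt{pV_{k_0}}\leq p$.
\end{proof}

\subsection{The structural result and its use}\label{ss:key}

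For a two-valued function $g$ on $\{0,1\}^m$, the total influence is
\[
I(g)=\sum_{j=1}^m\P\big(g(Z)\neq g(Z\oplus e_j)\big),
\]
where $Z$ is uniform. From here on $\eta,L,K,m,s$ and $\Gamma$ are as in Section~\ref{s:alg}.

\begin{proposition}\label{p:struct}
For every $P\in\MM_p$ there is a map $F:\{0,1\}^m\to\{0,1\}^p$ such that the law of $F(Z)$ is within $\eta$ of $P$ in total variation, and
\[
\frac1p\sum_{u=1}^pI(F_u)\leq L=4\log p+11.
\]
\end{proposition}

\begin{lemma}\label{l:sparse}
If $F:\{0,1\}^m\to\{0,1\}^p$ satisfies $\frac1p\sum_uI(F_u)\leq L$, then the law of $F(Z)$ is within $3\eta$ in $W$ of a member of $\CC$.
\end{lemma}

These are proved in Sections~\ref{s:struct} and~\ref{s:tech}. Together they show that every member of $\MM_p$ is within $4\eta$ of $\CC$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $Q^*\in\CC$ be closest to $P$ and put $\delta=W(Q^*,P)$. Then
\[
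\delta\leq\min_{P'\in\MM_p}W(P',P)+4\eta.
\]
The set $\Phi$ does not depend on the data and has at most $|\CC|^2$ elements. By Hoeffding's inequality and \eqref{e:count}, except with probability $2|\CC|^2e^{-2n\eta^2}\leq\zeta$, the empirical mean of every $\varphi\in\Phi$ is within $\eta$ of $\E_P\varphi$. On this event
\[
\mathrm{err}(\widehat P)\leq\mathrm{err}(Q^*)\leq\delta+\eta .
\]
The test function chosen for the pair $\widehat P,Q^*$ then shows that $W(\widehat P,Q^*)\leq2(\delta+\eta)$. Hence
\[
W(\widehat P,P)\leq3\delta+2\eta\leq3\min_{P'\in\MM_p}W(P',P)+14\eta,
\]
which is the stated error.

It remains to estimate $s$. The first term in its definition gives $\log s=O(\eps^{-1}\log p\,\log(p/\eps))$. For fixed $\eps$, the second gives $\log s=O(\log p\,\log\log p)$. The remaining factors in the sample size are polynomial in $p/\eps$ and $\log s$, and are absorbed in the constants.
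\end{proof}

Corollary~\ref{c:kl} follows from the theorem and Lemma~\ref{l:entropy}.

\begin{proof}[Proof of Corollary~\ref{c:dens}]
Let $X$ have the given density. Define bits $B_{i,r}=\ind\{X_i\geq r/R\}$ for $i\in[p]$ and $r\in[R]$. The map $x\mapsto B(x)$ preserves $\wedge$ and $\vee$, so the indicator of its graph satisfies \eqref{e:mtp}. Multiplying by the density and integrating out $x$ shows that the law of $B$ is in $\MM_{pR}$. Learn this law to error $\eps$, and push the estimate forward by the map
\[
b\mapsto\Big(\frac1R\sum_{r}b_{i,r}\Big)_{i\in[p]}.
\]
This map does not increase the $\ell_1$ distance per coordinate, and it sends $B(X)$ to a point within $1/R$ of $X$ in every coordinate. The total error is at most $\eps+1/R\leq2\eps$.
\end{proof}

\section{Proof of Proposition~\ref{p:struct}}\label{s:struct}

By Lemma~\ref{l:mono}, at a cost of $\eta/2$ in total variation we may assume that $P$ is strictly positive. Run the sampler \eqref{e:sampler} in the greedy order, and expand each seed in binary as $U_k=\sum_{r\geq1}Z_{k,r}2^{-r}$. The digits $Z_{k,r}$ are independent fair coins. We first bound their influence and then discard all but finitely many of them.

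Consider a fixed threshold $q\in(0,1)$ and let $q_*=\min\{q,1-q\}$. Let $U$ be uniform, and let $U'$ be obtained from $U$ by flipping its $r$th digit. Suppose that $\ind\{U<q\}\neq\ind\{U'<q\}$. Then $U$ is within $2^{-r}$ of $q$, and one of $U,U'$ lies in the shorter of the intervals $[0,q)$ and $[q,1]$. This event therefore has probability at most $2\min\{2^{-r},q_*\}\leq2\sqrt{q_*2^{-r}}$. Summing over $r$ and using $q_*\leq2q(1-q)$, we obtain
\begin{equation}\label{e:digit}
\sum_{r\geq1}\P\big(\text{flipping digit $r$ changes }\ind\{U<q\}\big)\leq\frac{2\sqrt{q_*}}{\sqrt2-1}\leq7\sqrt{q(1-q)}.
\end{equation}

Now let $E_{k,r}$ be the event that flipping $Z_{k,r}$ changes $X_k$. It is determined by $U_1,\dots,U_k$. Outside $E_{k,r}$ the flip changes no output, because later steps depend on $U_k$ only through $X_k$. On $E_{k,r}$, the outputs before and after the flip are $X^{k,0}$ and $X^{k,1}$ in some order. By Lemma~\ref{l:seed} and \eqref{e:Delta},
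\[
\sum_{u=1}^p\P\big(\text{flipping $Z_{k,r}$ changes }X_u\big)=\E\big[\ind_{E_{k,r}}\,\Delta_k(X_{<k})\big].
\]
Sum this over $r$. Both $q_k$ and $\Delta_k\geq0$ are determined by $U_1,\dots,U_{k-1}$, so we may apply \eqref{e:digit} conditionally on those seeds. Using Cauchy--Schwarz and \eqref{e:drop}, we get
\[
\sum_{r\geq1}\sum_{u=1}^p\P\big(\text{flipping $Z_{k,r}$ changes }X_u\big)
\leq7\,\E\Big[\sqrt{q_k(1-q_k)}\,\Delta_k\Big]\leq7\sqrt{d_k}.
\]
Lemma~\ref{l:sum} now gives
\begin{equation}\label{e:total}
\sum_{k=1}^p\sum_{r\geq1}\sum_{u=1}^p\P\big(\text{flipping $Z_{k,r}$ changes }X_u\big)\leq\frac{7p}2(\log p+3)\leq pL.
\end{equation}

Let $b=\lceil\log_2(4p/\eta)\rceil$, so that $m=pb$. For each assignment $w$ of the digits with $r>b$, the sampler defines a map $F^w:\{0,1\}^m\to\{0,1\}^p$. The average of $\sum_uI(F^w_u)$ over $w$ is the part of \eqref{e:total} with $r\leq b$. Hence some $w$ satisfies $\sum_uI(F_u^w)\leq pL$, and we set $F=F^w$.

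Finally, compare $F$ with the exact sampler run on the same first $b$ digits of each seed. Suppose that the two runs first disagree at step $k$. Then the threshold $q_k(X_{<k})$ of the exact run lies in the closed dyadic interval of length $2^{-b}$ specified by the first $b$ digits of $U_k$. This interval is independent of the threshold, and at most two such intervals contain any given point. The runs therefore disagree with probability at most $2p\,2^{-b}\leq\eta/2$. \qed

\section{Approximation lemma}\label{s:tech}

This section proves Lemma~\ref{l:sparse}. A function $g:\{0,1\}^m\to\{-1,1\}$ has the Fourier expansion $g=\sum_A\widehat g(A)\chi_A$, with
\begin{equation}\label{e:fourier}
\sum_A\widehat g(A)^2=1\qquad\text{and}\qquad I(g)=\sum_A|A|\,\widehat g(A)^2
\end{equation}
(see \cite{ODonnell}). These identities suffice for the bound $\exp(C\eps^{-1}\log^2(p/\eps))$. For the bound $p^{C(\eps)\log\log p}$ we use the concentration theorem of Kelman, Kindler, Lifshitz, Minzer and Safra, in the following form.

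\begin{lemma}[\cite{KKLMS}]\label{l:KKLMS}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. For every $m$, every $K\geq2$, and every $g:\{0,1\}^m\to\{-1,1\}$ with $I(g)\leq K$, there is a family $\mathcal A$ of at most $e^{C_\eta K\log K}$ sets such that $\sum_{A\notin\mathcal A}\widehat g(A)^2\leq\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sparse}]
Let $g_u=2F_u-1$. We claim that there are families $\mathcal A_u$, each of at most $s$ sets, such that
\begin{equation}\label{e:tail}
\frac1p\sum_{u=1}^p\ \sum_{A\notin\mathcal A_u}\widehat g_u(A)^2\leq2\eta .
\end{equation}
If $s=(m+1)^{\lceil K\rceil}$, let $\mathcal A_u$ consist of all sets of size at most $\lceil K\rceil$. By \eqref{e:fourier}, the left side of \eqref{e:tail} is at most $L/K=\eta$. Otherwise $s\geq e^{C_\eta K\log K}$. By Markov's inequality, at most $\eta p$ indices $u$ have $I(g_u)>K$. For those we take $\mathcal A_u$ to be empty, and for the others we take the family given by Lemma~\ref{l:KKLMS}. Each group contributes at most $\eta$, which proves the claim.

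Let $\psi_u$ be obtained from $\sum_{A\in\mathcal A_u}\widehat g_u(A)\chi_A$ by rounding each coefficient to the nearest multiple of $1/\Gamma$. Then $\psi_u$ is admissible, and Parseval's identity gives
\[
\frac1p\sum_u\E\big(g_u(Z)-\psi_u(Z)\big)^2\leq2\eta+\frac{s}{4\Gamma^2}\leq3\eta .
\]
Whenever $F_u(z)\neq\ind\{\psi_u(z)>0\}$ we have $|g_u(z)-\psi_u(z)|\geq1$. Running the two generators on the same $Z$ therefore gives a coupling of cost at most $3\eta$.
\end{proof}

\section{Proofs of Theorems~\ref{t:lower} and~\ref{t:mle}}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $k$ be even with $6\leq k\leq p$, and put $a=1/\sqrt k$. Let $\LL=\{x\in\{0,1\}^k:|x|=k/2\}$ be the middle layer. Its density $\pi=|\LL|2^{-k}$ is at least $1/\sqrt{2k}$. The layer splits into $J=|\LL|/2\geq10$ complementary pairs. Choose one point from each pair, let $\omega$ be the indicator of the chosen points, and define
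\[
f_\omega(x)=a\,\big||x|-k/2\big|+a\,\omega(x),\qquad P_\omega=e^{f_\omega}/Z_0 .
\]

We first check \eqref{e:face}. If the two middle vertices of a face lie in $\LL$, then the first term of $f_\omega$ contributes $2a$ and the second contributes at least $-2a$. On any other face the first term contributes $0$ and the second is nonnegative. So $P_\omega\in\MM_k$. The normalizing constant $Z_0$ does not depend on $\omega$, and by Hoeffding's lemma
\[
Z_0\leq2^ke^a\cdot2e^{a^2k/8}\leq4\cdot2^k .
\]
If $\omega$ and $\omega'$ make different choices in $j$ pairs, it follows that
\begin{align}
\TV(P_\omega,P_{\omega'})&=\frac{j(e^a-1)}{Z_0}\geq\frac{ja}{4\cdot2^k},\label{e:tv}\\
1-\sum_x\sqrt{P_\omega(x)P_{\omega'}(x)}&=\frac{j(e^{a/2}-1)^2}{Z_0}\geq\frac{ja^2}{16\cdot2^k}.\label{e:hel}
\end{align}
Also $\KL(P_\omega\|P_{\omega'})\leq a\leq1/2$, since the log-ratio is bounded by $a$.

Now take $\ell=\lfloor p/k\rfloor\geq p/(2k)$ independent blocks, each with its own $\omega$, and set any remaining coordinates to $0$. This gives a subfamily of $\MM_p$ indexed by $\ell J$ binary choices. By the Varshamov--Gilbert bound, it contains at least $2^{\ell J/8}$ members that pairwise differ in at least $\ell J/8=\ell\pi2^k/16$ choices. Let $Q,Q'$ be two of them. In any coupling, each block disagrees with probability at least the total variation distance of its two laws. So \eqref{e:tv} gives
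\[
W(Q,Q')\geq\frac{\ell\pi a}{64p}\geq\frac1{200k^2}.
\]
The sum $\sum_x\sqrt{Q(x)Q'(x)}$ factors over the blocks, so \eqref{e:hel} gives
\[
\TV(Q,Q')\geq1-\sum_x\sqrt{Q(x)Q'(x)}\geq1-e^{-\ell\pi a^2/256}\geq1-\exp\Big(-\frac p{800k^{5/2}}\Big).
\]

Since $\KL(Q\|Q')\leq\ell/2$, Fano's inequality shows that identifying a member of this family with probability $2/3$ requires $n\ell/2+\log2\geq\frac23\cdot\frac{\ell J}8\log2$. This implies
\begin{equation}\label{e:fano}
n\geq\frac J{10}-2\geq\frac{2^k}{30\sqrt k}-2 .
\end{equation}
For (a), take the largest even $k$ with $400k^2\eps<1$. The members are then more than $2\eps$ apart in $W$. For (b), take the largest even $k$ with $800k^{5/2}\leq p$. The members are then more than $1/2$ apart in total variation. In both cases a successful estimator identifies the member, and \eqref{e:fano} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:mle}]
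We construct a totally positive distribution with a peak at every sample. Use spins $\sigma=2x-1\in\{-1,1\}^p$, and let $\sigma^{(1)},\dots,\sigma^{(n)}$ be the samples. By Hoeffding's inequality, except with probability $n^2e^{-p/8}\leq e^{-p/40}$, their pairwise Hamming distances are at least $p/4$. Assume that this holds, and define
\[
f(\sigma)=\frac1{4p}\bigg[\Big(\sum_i\sigma_i\Big)^2+\sum_{t=1}^n\Big(\sigma\cdot\sigma^{(t)}-\frac{4p}5\Big)_+^2\bigg].
\]
The $t$th term of the last sum vanishes unless $\sigma$ is within distance $p/10$ of $\sigma^{(t)}$. Since $p/5+2<p/4$, at most one such term is nonzero on any two-dimensional face. The function $r\mapsto(r-4p/5)_+^2$ has a $2$-Lipschitz derivative, and flipping a spin changes its argument by $\pm2$. So the mixed difference \eqref{e:face} of that term is at least $-8$. The mixed difference of $(\sum_i\sigma_i)^2$ equals $8$. Hence the distribution $Q$ proportional to $e^f$ belongs to $\MM_p$.

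For uniform $\sigma$ and an independent standard Gaussian $G$,
\[
\E\exp\Big(\frac{(\sum_i\sigma_i)^2}{4p}\Big)=\E\exp\Big(\frac{G\sum_i\sigma_i}{\sqrt{2p}}\Big)\leq\E e^{G^2/4}=\sqrt2 .
\]
Moreover $f\leq p/4+p/100$ everywhere, and $\P(\sigma\cdot\sigma^{(t)}>4p/5)\leq e^{-0.32p}$ for each $t$. Therefore
\[
\E e^{f(\sigma)}\leq\sqrt2+n\,e^{-0.32p}e^{0.26p}\leq3 .
\]
Since $f(\sigma^{(t)})\geq p/100$, every sample has $Q(\sigma^{(t)})\geq2^{-p}e^{p/100}/3$. A maximizer $\widehat P$ of the likelihood does at least as well as $Q$, so
\begin{equation}\label{e:lik}
-\frac1n\sum_t\log\widehat P(\sigma^{(t)})\leq p\log2-\frac p{100}+\log3 .
\end{equation}

For every $\beta>0$, the distribution proportional to $\sigma\mapsto\widehat P(\sigma)^\beta$ is also in $\MM_p$. Its log-likelihood is thus stationary at $\beta=1$. Computing the derivative shows that the left side of \eqref{e:lik} equals $H(\widehat P)$. For $p\geq600$ we conclude that
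\[
H(P)-H(\widehat P)\geq\frac p{100}-\log3>0.008\,p>p\,h(10^{-3}).
\]
By Lemma~\ref{l:entropy}, $W(\widehat P,P)>10^{-3}$.
\end{proof}

\section{Discussion}\label{s:disc}

For error measured per coordinate, total positivity alone reduces the sample complexity from exponential to nearly polynomial in the dimension. We do not know the optimal dependence on $p$ at fixed accuracy. The Fourier entropy--influence conjecture \cite{FK} would remove the factor $\log K$ from Lemma~\ref{l:KKLMS} and make our bound polynomial. Reaching the $O(\log p)$ samples of the Gaussian case would require a new idea. The dependence on accuracy is also not settled: at $\eps=p^{-\alpha}$ with $0<\alpha<1$, the logarithm of the sample complexity lies between $\eps^{-1/2}$ and $\eps^{-1}$, up to logarithmic factors.

Two further questions seem natural. The first is whether $2^{o(p)}$ samples suffice in total variation, where we have only the lower bound $\exp(c\,p^{2/5})$. The second is computational. Proposition~\ref{p:struct} and Lemma~\ref{l:sparse} show that every totally positive distribution, including every low-temperature ferromagnet, has an approximate generator of size $p^{O(\log\log p)}$. Our estimator finds one by exhaustive search, and we do not know whether one can be found in quasi-polynomial time.

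{\small
\begin{thebibliography}{99}

\bibitem{BKKKL} J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial. The influence of variables in product spaces. \emph{Israel J. Math.}, 1992.

\bibitem{Bresler} G.~Bresler. Efficiently learning Ising models on arbitrary graphs. In \emph{STOC}, 2015. arXiv:1411.6156.

\bibitem{BKM} G.~Bresler, F.~Koehler, and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.

\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem{DRT} H.~Duminil-Copin, A.~Raoufi, and V.~Tassion. Sharp phase transition for random-cluster and Potts models via decision trees. \emph{Ann. of Math.}, 2019.

\bibitem{EAM} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 2022.

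\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.

\bibitem{Fallat} S.~Fallat, S.~Lauritzen, K.~Sadeghi, C.~Uhler, N.~Wermuth, and P.~Zwiernik. Total positivity in Markov structures. \emph{Ann. Statist.}, 2017.

\bibitem{FKV} V.~Feldman, P.~Kothari, and J.~Vondr\'ak. Representation, approximation and learning of submodular functions using low-rank decision trees. In \emph{COLT}, 2013.

\bibitem{FV} V.~Feldman and J.~Vondr\'ak. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In \emph{FOCS}, 2015.

\bibitem{FYYZ} W.~Feng, X.~Yang, Y.~Yu, and Y.~Zhang. Learning $\mathsf{AC}^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

\bibitem{FKG} C.~Fortuin, P.~Kasteleyn, and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.}, 1971.

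\bibitem{FK} E.~Friedgut and G.~Kalai. Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.}, 1996.

\bibitem{Goel} S.~Goel. Learning Ising and Potts models with latent variables. In \emph{AISTATS}, 2020.

\bibitem{GG} B.~Graham and G.~Grimmett. Influence and sharp-threshold theorems for monotonic measures. \emph{Ann. Probab.}, 2006.

\bibitem{HMRR} J.-C.~H\"utter, C.~Mao, P.~Rigollet, and E.~Robeva. Optimal rates for estimation of two-dimensional totally positive distributions. \emph{Electron. J. Stat.}, 2020.

\bibitem{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.}, 1980.

\bibitem{KKLMS} E.~Kelman, G.~Kindler, N.~Lifshitz, D.~Minzer, and M.~Safra. Towards a proof of the Fourier--entropy conjecture? \emph{Geom. Funct. Anal.}, 2020.

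\bibitem{LUZ19} S.~Lauritzen, C.~Uhler, and P.~Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. \emph{Ann. Statist.}, 2019.

\bibitem{LUZ21} S.~Lauritzen, C.~Uhler, and P.~Zwiernik. Total positivity in exponential families with application to binary variables. \emph{Ann. Statist.}, 2021.

\bibitem{LMN} N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 1993.

\bibitem{LY} J.~Liu and Y.~Yin. Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 2008.

\bibitem{ODonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory}, 2016.

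\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{RV} A.~Risteski and T.-D.~Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

\bibitem{RSTU} E.~Robeva, B.~Sturmfels, N.~Tran, and C.~Uhler. Maximum likelihood estimation for totally positive log-concave densities. \emph{Scand. J. Stat.}, 2021.

\bibitem{SH} M.~Slawski and M.~Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. \emph{Linear Algebra Appl.}, 2015.

\bibitem{SGJ} J.~Soloff, A.~Guntuboyina, and M.~Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

\bibitem{Yatracos} Y.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.

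\end{thebibliography}
}
\end{document}
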